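\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\P{\mathcal{P}}
\def\C{\mathcal{C}}
\def\N{\mathcal{N}}
\def\AVG{\mathrm{AVG}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Exact Location of Symmetrized Bregman Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetrized Bregman centroid depends on the data only through the two sided centroids. Nielsen and Nock placed it where the flat geodesic joining them meets their mixed-type bisector. This description is false in general, and we determine all the generators for which either half of it holds. Our main theorem says that the centroid is always unique and on the bisector if and only if the generator is a quadratic plus weighted log-determinant barriers of symmetric cones. We assume no second derivative, no homogeneity and no conic domain. The centroid always lies on the flat geodesic if and only if the divergence is asymmetric in at most one variable. For smooth generators, symmetric cones also decide when the Fisher--Rao midpoint and the Gauss--Bregman center are exact. Multivariate normals belong to none of these classes, and we solve them separately: their Jeffreys centroid is a matrix geometric mean fixed by one monotone scalar equation. A dichotomic search finds it in a number of steps that does not depend on the dimension, and no formula by radicals exists, already for bivariate normals.
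\end{abstract}

\section{Introduction}

Image retrieval and speech recognition systems summarize large collections of histograms, spectra or Gaussians by clustering them. The basic step of a center-based method such as $k$-means is to replace a cluster by its best single representative. The distortion measures suited to such data are often {\it Bregman divergences}~\cite{BMDG},
$$D_F(p\|q)=F(p)-F(q)-\ip{p-q}{\nabla F(q)}.$$
Throughout, the {\it generator} $F$ is of Legendre type: it is strictly convex and differentiable on an open convex set $\X\subset\R^d$, and $|\nabla F|\to\infty$ at every boundary point of $\X$. We write $x'=\nabla F(x)$. The map $x\mapsto x'$ is a homeomorphism onto an open convex set $\X'$, its inverse is the gradient of the conjugate generator $F^*$~\cite[Theorem 26.5]{Rock}, and $D_F(p\|q)=D_{F^*}(q'\|p')$.

A {\it data set} $\P$ is a finite family of points $p_i\in\X$ with positive weights $w_i$ of sum one. The averages $\sum_iw_iD_F(p_i\|c)$ and $\sum_iw_iD_F(c\|p_i)$ are minimized by the {\it sided centroids}
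$$c_R=\sum_iw_ip_i,\qquad c_L=\nabla F^*\Big(\sum_iw_ip_i'\Big),$$
and their minima are the right and left {\it information radii}. Many applications need a symmetric measure, and use $S_F(p;q)=\frac12(D_F(p\|q)+D_F(q\|p))=\frac12\ip{p-q}{p'-q'}$. A {\it symmetrized centroid} is a minimizer of $\AVG_F(\P;c)=\sum_iw_iS_F(p_i;c)$. The Jeffreys (symmetrized Kullback--Leibler) centroid and the COSH (symmetrized Itakura--Saito) centroid are the best known cases. We ask where this point lies with respect to $c_R$ and $c_L$.

\subsection{Prior work, contributions and outline}

Nielsen and Nock~\cite{NN} showed that the symmetrized centroids are the minimizers of $D_F(c_R\|c)+D_F(c\|c_L)$. Their Theorem~3.2 further asserts that the minimizer is unique, that it lies on the {\it dual geodesic} $\nabla F^*([c_R',c_L'])$, and that it lies on the {\it mixed-type bisector}
$$M_F(c_R,c_L)=\{x\in\X\ :\ D_F(c_R\|x)=D_F(x\|c_L)\}.$$
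Their geodesic-walk algorithm rests on this statement, which does not hold in general.\footnote{Take $F(x)=-\log x_1-\log x_2$ and the equally weighted points $(1,1)$ and $(4,9)$. Then $c_R=(\frac52,5)$, $c_L=(\frac85,\frac95)$, and the symmetrized centroid is $(2,3)$. The three gradients are not collinear.}

Exact solutions are known in special cases. For histograms, Veldhuis~\cite{Veld} used convex programming, and Nielsen~\cite{N13} used the Lambert function with a bisection on a Lagrange multiplier. For centered normals, the centroid is the matrix geometric mean of the sided centroids~\cite{WV,MB}. For general normals, Myrvoll and Soong~\cite{MS} iterate Riccati equations. Lacking a formula in that case, Nielsen~\cite{N24} proposed two proxies, both exact for centered normals. The {\it Jeffreys--Fisher--Rao center} is the midpoint of $c_R$ and $c_L$ for the Riemannian metric $\nabla^2F$. The {\it Gauss--Bregman center} is the limit obtained from $(c_R,c_L)$ by repeatedly replacing a pair of points by its two sided centroids. Nielsen and Okamura~\cite{NO} study such Gauss compositions of dual midpoints.

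The closest classification results come from conic optimization. The self-scaled barriers of Nesterov and Todd~\cite{NT97} were shown to be weighted log-determinants by Hauser, G\"uler, Lim and Schmieta (see~\cite{HG}). Those functions are assumed to be self-concordant and logarithmically homogeneous on a cone. Hildebrand~\cite{Hil} linked smooth potentials with parallel third derivative to Jordan algebras, and we use his result in the algebraic part of our proof.

Our results are the following.

\begin{itemize}
\item Section~\ref{sec:sided} describes the pairs of sided centroids that data can produce. It introduces the {\it asymmetry rank} $r$ of a generator and the class of {\it Jordan generators}.

\item Section~\ref{sec:sym} contains the classification.
\begin{itemize}
\item The centroid is always unique and on the bisector if and only if $F$ is a Jordan generator (Theorem~\ref{thm:main}). The main difficulty is that $F$ is only once differentiable, so its smoothness has to be derived from the bisector property.
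\item There is always a centroid on the dual geodesic if and only if $r\le1$ (Theorem~\ref{thm:flat}).
\item For smooth $F$, each of the two proxies of~\cite{N24} is exact if and only if $F$ is a Jordan generator. When $r\ne1$, even membership in the Fisher--Rao geodesic forces this (Theorem~\ref{thm:smooth}).
\end{itemize}

\item Section~\ref{sec:normal} locates the Jeffreys centroid of arbitrary multivariate normals exactly, gives a dichotomic algorithm with a guarantee, and rules out a formula by radicals.
\end{itemize}

\section{Sided centroids and Jordan generators}\label{sec:sided}

\subsection{Lifting the optimization problem}

Let $\C\subset\R^{2d}$ be the convex hull of the graph $\{(x,x'):x\in\X\}$. The pairs $(c_R,c_L')$ coming from data sets are exactly the points of $\C$. For $z=(a,b')\in\C$, put
$$E_z(x)=\ip{x-a}{x'-b'}.$$
This function differs by constants from both $2\AVG_F(\P;x)$ and $D_F(a\|x)+D_F(x\|b)$. So it is bounded below, and the set $\pi(z)$ of its minimizers is the set of symmetrized centroids.\footnote{The lifting appears in~\cite{N25}. The function $\varphi$ in the next proof is the Fitzpatrick function~\cite{Fitz} of $\nabla F$.} We write $H_q=\nabla^2F(q)$ when this Hessian exists.

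\begin{lemma}\label{lem:basic}
Let $z=(a,b')\in\C$.
\begin{enumerate}
\item[(a)] For each $q$, the set of points of $\C$ having $q$ as a centroid is convex. If $q\in\pi(z)$ and $z_t=(1-t)(q,q')+tz$, then $\pi(z_t)=\{q\}$ for $0\le t<1$.
\item[(b)] If $z_n\to z\in\inte\C$ and $q_n\in\pi(z_n)$, a subsequence of $(q_n)$ converges to a point of $\pi(z)$.
\item[(c)] If $a\neq b$, neither $a$ nor $b$ belongs to $\pi(z)$.
\item[(d)] If $q\in\pi(z)$ and $H_q$ exists, then $b'=q'-H_q(a-q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference $E_z(x)-E_z(q)$ is affine in $z$. At $z=(q,q')$ it equals $2S_F(x;q)$, which is positive for $x\ne q$.

(b) The function $\varphi(z)=\sup_x(\ip a{x'}+\ip x{b'}-\ip x{x'})=\ip a{b'}-\inf E_z$ is convex and finite on $\C$, and $(q_n',q_n)$ is a subgradient at $z_n$. Subgradients are bounded near an interior point, and the graph of $\nabla F$ is closed. So a subsequence of $(q_n)$ converges in $\X$, and we pass to the limit in $E_{z_n}(q_n)\le E_{z_n}(x)$.

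(c) We have $E_z(a)=E_z(b)=0$, while $E_z(\frac{a+b}2)=-2S_F(\frac{a+b}2;b)<0$.

(d) This is the equation $\nabla E_z(q)=0$.
\end{proof}

\subsection{Asymmetry rank and information radii}

Two generators are {\it equivalent} if they differ by an invertible affine change of variables and an added affine function. All the properties that we study are invariant under equivalence. The {\it asymmetry rank} of $F$ is $r=\dim\C-d$. It is the same for $F$ and $F^*$. We call $F$ {\it reduced} if $r=d$, that is, if $\C$ has interior points. In that case $\inte\C$ projects onto $\X$ and onto $\X'$.

\begin{lemma}\label{lem:split}
$F$ is equivalent to $\frac12|x_0|^2+F_1(x_1)$ on $\R^{d-r}\times\X_1$, where $F_1$ is a reduced generator in $r$ variables. In particular, $F$ is reduced if $\X$ or $\X'$ contains no line.
\end{lemma}

\begin{proof}
Suppose that $\C$ lies in a hyperplane. Since $\X$ is open, there is $v\neq0$ such that $\ip v{\nabla F}$ is an affine function. By strict convexity this function increases along $v$. So we can choose affine coordinates $(s,y)\in\R\times\R^{d-1}$ in which $\partial F/\partial s=s$. Then $F=\frac12s^2+\tilde F(y)$, with $\tilde F$ of class $C^1$ on the projection $\tilde\X$ of $\X$. As $\nabla F$ is bounded near each point of $\R\times\tilde\X$, this connected set contains no boundary point of $\X$, and so equals $\X$. Hence $\tilde F$ is of Legendre type. It has the same rank as $F$, and we conclude by induction.
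\end{proof}

In the variable $x_0$, all three centroids are the center of mass. Each property studied below therefore holds for $F$ if and only if it holds for $F_1$, and we may assume in proofs that $F$ is reduced. A first consequence concerns the equality of radii stated in~\cite[Corollary 2.3]{NN}.

\begin{corollary}
The two information radii agree for every data set if and only if $F$ is quadratic.
\end{corollary}

\begin{proof}
The radii are $\sum_iw_iF(p_i)-F(c_R)$ and $\sum_iw_iF^*(p_i')-F^*(c_L')$. They always agree exactly when $F(a)-F^*(b')$ is affine on $\C$. This function is strictly convex in $a$, so it is not affine when $F$ is reduced and $d\geq1$. For quadratic $F$ the divergence is symmetric.
\end{proof}

\subsection{Jordan generators}

A symmetric cone is the interior of the set of squares of a Euclidean Jordan algebra~\cite{FK}. The irreducible ones are the half-line, the Lorentz cones, the cones of positive definite real, complex or quaternionic Hermitian matrices, and one cone of dimension $27$. A {\it Jordan generator} is a generator equivalent to
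$$G(x_0,x_1,\dots,x_m)=\tfrac12|x_0|^2-\sum_{j=1}^m\gamma_j\log\det x_j,\qquad \gamma_j>0,$$
where $x_0$ ranges over a Euclidean space and each $x_j$ over an irreducible symmetric cone. Either part may be absent. Note that $G\to+\infty$ at the boundary of its domain. The next lemma gathers facts that are essentially known~\cite{NT97,NT02,MB,Nak}.

\begin{lemma}\label{lem:jordan}
Let $F$ be a Jordan generator.
\begin{enumerate}
\item[(a)] If $q$ and $q+u$ belong to $\X$, then $q'-H_qu\in\X'$ and
\begin{equation}\label{eq:self}
D_F(q+u\|q)=D_{F^*}(q'-H_qu\|q').
\end{equation}
\item[(b)] For all $a,b\in\X$, the function $D_F(a\|\cdot)+D_F(\cdot\|b)$ has a unique minimizer $a\#b$. This point lies on $M_F(a,b)$, is the Riemannian midpoint of $a$ and $b$, and is their Gauss--Bregman center. The two information radii of the equally weighted pair $\{a,b\}$ agree.
\end{enumerate}
\end{lemma}

\begin{proof}
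We work factor by factor. The quadratic factor is immediate and the weights play no role, so let $F=-\log\det$. With unit $e$ and inner product $\tr(x\circ y)$, we have $x'=-x^{-1}$, $H_e=I$ and
$$D_F(x\|y)=\tr(x\circ y^{-1})-\log\det x+\log\det y-\tr e=D_F(y^{-1}\|x^{-1}).$$
The quadratic representations $P(w)$, for $w$ in the cone, are linear automorphisms of the cone. They act transitively and change $F$ by constants. For (a) we may thus take $q=e$, and the claim becomes $D_F(x\|e)=D_F(e\|x^{-1})$ with $x=e+u$.

For (b), apply $P(b^{-1/2})$ to get a pair $(\tilde a,e)$, and then apply $P(\tilde a^{-1/4})$. This reduces to the case $b=a^{-1}$. Up to a constant, the function to minimize is $\tr(a\circ(q+q^{-1}-2e))$. The element $q+q^{-1}-2e$ is a square that vanishes only for $q=e$, so $e$ is the unique minimizer. It lies on the bisector, and it is the midpoint of the unique geodesic $(a^t)_{-1\le t\le1}$. The sided centroids of $\{a,a^{-1}\}$ are $a_1=\frac12(a+a^{-1})$ and $a_1^{-1}$, so inversion exchanges the two radii. Finally, iterating $a\mapsto a_1$ sends every eigenvalue to $1$.
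\end{proof}

For a logarithmically homogeneous barrier, (\ref{eq:self}) is the self-scaling axiom of~\cite{NT97}. We need its infinitesimal form. Say that $F$ is {\it smooth} on an open set if it is $C^\infty$ there with positive definite Hessian. With $g=\nabla^2F$ as the metric, define symmetric tensors $K$ and $T$ by
\begin{align*}
g(K(u,v),w)&=\tfrac12\partial^3F(u,v,w),\\
g(T(u,u,u),u)&=\tfrac12\partial^4F(u,u,u,u)-3g(K(u,u),K(u,u)).
\end{align*}
The components of $K$ are the Christoffel symbols of $g$ in affine coordinates. It follows that $T$ is the Levi-Civita covariant derivative of $K$; see~\cite[Eq.~(2)]{Hil}.

Given a point $q$, we may {\it normalize} $F$ by an equivalence so that $q=q'=0$, $F(0)=0$ and $H_0=I$. Write $\ip{B(x)}w=\partial^4F(x,x,x,w)$, with all tensors taken at $0$. Up to $O(|x|^4)$,
\begin{equation}\label{eq:taylor}
\begin{split}
\nabla F(x)&=x+K(x,x)+\tfrac16B(x),\\
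\nabla F^*(x)&=x-K(x,x)+2K(x,K(x,x))-\tfrac16B(x).
\end{split}
\end{equation}
Since $T(x,x,x)=\frac12B(x)-3K(x,K(x,x))$, we obtain
\begin{equation}\label{eq:defect}
\begin{split}
\nabla F(x)+\nabla F^*(-x)&=\tfrac23T(x,x,x)+O(|x|^4),\\
F(x)-F^*(-x)&=\tfrac16\ip{T(x,x,x)}x+O(|x|^5).
\end{split}
\end{equation}
In these coordinates (\ref{eq:self}) reads $F(u)=F^*(-u)$. So $T$ vanishes at $q$ as soon as (\ref{eq:self}) holds at $(q,tu)$ for all $u$ in a nonempty open set and all small $t>0$. The following converse is proved in Appendix~\ref{app:jordan}.

\begin{lemma}\label{lem:pde}
If $F$ is smooth with $T=0$ on a connected open set $U$, then $F|_U$ is the restriction of a Jordan generator. If $U=\X$, then $F$ is a Jordan generator.
\end{lemma}

\section{Geometric characterizations of the symmetrized centroid}\label{sec:sym}

\subsection{The mixed-type bisector}

\begin{theorem}\label{thm:main}
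For any generator $F$ of Legendre type, the following are equivalent.
\begin{enumerate}
\item[(i)] Every data set has a unique symmetrized centroid, and it lies on $M_F(c_R,c_L)$.
\item[(ii)] $F$ is a Jordan generator.
\end{enumerate}
The centroid is then $c_R\#c_L$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:jordan} shows that (ii) implies (i) and gives the formula. Assume (i), with $F$ reduced and $d\ge1$. By Lemma~\ref{lem:basic}(b), $\pi$ is a continuous map on $\inte\C$. Let $U=\pi(\inte\C)$, a connected set, and let $U'=\nabla F(U)$.

\medskip\noindent{\it Step 1: $U$ is open and $F$ is $C^2$ on $U$.}
Suppose that $\pi(a_0,b')=\pi(a_1,b')=q$. By Lemma~\ref{lem:basic}(a), $\pi(a,b')=q$ for all $a\in[a_0,a_1]$. The bisector property makes $D_F(a\|q)=D_F(q\|b)$ constant on this segment, so $a_0=a_1$ by strict convexity. Hence the continuous map $(a,y)\mapsto(\pi(a,y),y)$ is injective on $\inte\C$. By invariance of domain, it is a homeomorphism onto an open set $O\subset\R^{2d}$. In particular $U$ is open. Write the inverse map as $(q,y)\mapsto(A(q,y),y)$.

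Put $f_y(x')=\ip{\nabla F^*(x')}{x'-y}$, so that $E_{(a,y)}(x)=f_y(x')-\ip a{x'}+\ip ay$. If $(q,y)$ and $(x,y)$ belong to $O$, the optimality of $q$ and of $x$ gives
$$\ip{A(q,y)}{x'-q'}\le f_y(x')-f_y(q')\le\ip{A(x,y)}{x'-q'}.$$
Since $A$ is continuous, $f_y$ is $C^1$ near $q'$. Now fix $(q,y)\in O$, and let $\tilde y$ be a small shift of $y$ along a coordinate axis. Then $f_y-f_{\tilde y}=\ip{\nabla F^*}{\tilde y-y}$ is $C^1$ near $q'$. So $\nabla F^*$ is $C^1$ on $U'$.

Property (i) passes to $F^*$, with data $p_i'$ and with $U'$ in place of $U$. So $\nabla F$ is $C^1$ on $U$ as well. The two gradients are inverse maps, hence $H_q$ is positive definite on $U$.

\medskip\noindent{\it Step 2: $F$ is smooth on $U$.}
By Lemma~\ref{lem:basic}(d), a point $z=(a,b')\in\inte\C$ is determined by $q=\pi(z)$ and $u=a-q$. Using invariance of domain again, these pairs $(q,u)$ form an open set $W$. By Lemma~\ref{lem:basic}(a), $(q,u)\in W$ implies $(q,tu)\in W$ for $0<t\le1$. The bisector property says that (\ref{eq:self}) holds on $W$. We read it as a system of equations for the Hessian.

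Fix $q_0\in U$ and let $N=d(d+1)/2$. No nonzero quadratic form vanishes on an open set. So there are $u_1,\dots,u_N$ with $(q_0,u_j)\in W$ such that $Y\mapsto(\ip{u_j}{Yu_j})_j$ is an isomorphism from symmetric matrices onto $\R^N$. For small $t>0$, and for $(q,H)$ near $(q_0,H_{q_0})$ with $H$ symmetric, put
$$\Phi_j(q,H)=D_F(q+tu_j\|q)-D_{F^*}(q'-tHu_j\|q').$$
All arguments lie in $U$ or in $U'$. At $(q_0,H_{q_0})$, the derivative of $\Phi_j$ with respect to $H$ in the direction $Y$ is
$$t\,\ip{\nabla F^*(q_0'-tH_{q_0}u_j)-q_0}{Yu_j}=-t^2\big(\ip{u_j}{Yu_j}+o(1)\|Y\|\big)\qquad(t\to0).$$
Fix $t$ so small that $\partial\Phi/\partial H$ is invertible there. Near $q_0$, the continuous map $q\mapsto H_q$ solves $\Phi(q,H_q)=0$. Suppose that $F$ is $C^k$ on $U$, with $k\ge2$. Then $F^*$ is $C^k$ on $U'$, and $\Phi$ is $C^{k-1}$. By the implicit function theorem $H_q$ is $C^{k-1}$ near $q_0$. As $q_0$ was arbitrary, $F$ is $C^{k+1}$ on $U$. By induction $F$ is smooth on $U$.

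\medskip\noindent{\it Step 3: $F$ agrees with a Jordan generator on $U$.}
Since (\ref{eq:self}) holds on $W$, expansion (\ref{eq:defect}) gives $T=0$ on $U$. By Lemma~\ref{lem:pde}, there is a Jordan generator $G$, with domain $\X_G\supset U$, such that $F=G$ on $U$. Consequently $F^*=G^*$ on $U'$.

\medskip\noindent{\it Step 4: $F=G$ everywhere.}
We do not yet know that $U=\X$. Consider the open convex set $Z=\{(a,b')\in\inte\C:a\in\X_G\}$, which projects onto $\X\cap\X_G$. Let $z\in Z$, $q=\pi(z)$ and $u=a-q$. Then $b'=q'-H_qu$, and (\ref{eq:self}) holds at $(q,u)$ both for $F$ and, by Lemma~\ref{lem:jordan}(a), for $G$. Subtracting the two identities gives
$$F(a)-G(a)=F^*(b')-G^*(b')\qquad\text{on }Z.$$
One side depends only on $a$ and the other only on $b'$. So both are locally constant on $Z$, hence constant. Taking $a\in U$ shows that the constant is $0$. Thus $F=G$ on $\X\cap\X_G$. Since $G$ blows up at the boundary of $\X_G$, we get $\X\subset\X_G$. Since $\nabla F$ blows up at the boundary of $\X$, we get $\X=\X_G$.
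\end{proof}

For smooth generators the uniqueness in (i) can be dropped (Theorem~\ref{thm:smooth}). We do not know whether it can be dropped for all generators.

\subsection{The flat geodesics}

We use Shiffman's local form of the fundamental theorem of projective geometry~\cite{Shif}. Let $V\subset\R\mathbb P^d$ be open and connected, with $d\ge2$, and let $\mathcal L$ be an open set of lines that meet $V$ and cover it. A continuous injective map $V\to\R\mathbb P^d$ that sends $L\cap V$ into a line for every $L\in\mathcal L$ is the restriction of a projective transformation.

\begin{theorem}\label{thm:flat}
For any generator $F$ of Legendre type, the following are equivalent.
\begin{enumerate}
\item[(i)] Every data set has a symmetrized centroid on the dual geodesic $\nabla F^*([c_R',c_L'])$.
\item[(ii)] Every data set has a symmetrized centroid on the segment $[c_R,c_L]$.
\item[(iii)] The asymmetry rank of $F$ is at most one.
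\end{enumerate}
\end{theorem}

\begin{proof}
Conjugation exchanges (i) and (ii) and preserves (iii), so we compare (ii) with (iii) for reduced $F$. If $d=1$, then $E_z$ vanishes at $a$ and $b$ and is positive outside the segment between them, which gives (ii).

Now assume (ii) with $d\ge2$. Let $z=(a,b')\in\inte\C$ with $a\neq b$, and let $q\in\pi(z)$. By Lemma~\ref{lem:basic}(c), $q$ differs from $a$ and $b$. For $0<t<1$, the point $q$ is the only centroid of $z_t=(a_t,b_t')$, so $q\in[a_t,b_t]$. As $a_t=q+t(a-q)$, all the points $b_t$ lie on the line through $a$ and $q$, and in the limit $q\in[a,b]$. Thus $\nabla F^*$ maps $[q',b']$ continuously and injectively into that line, hence onto $[q,b]$. In other words, $\nabla F$ maps the initial piece $[b,q]$ of $[b,a]$ into a line.

Fix any $b_0\in\X$, and choose $a_0\ne b_0$ with $z_0=(a_0,b_0')\in\inte\C$. By Lemma~\ref{lem:basic}(b,c), the length $|q-b|$ stays away from zero for $z$ near $z_0$. So there is a small ball around $b_0$ in which every chord with direction close to $a_0-b_0$ is mapped into a line. By Shiffman's theorem $\nabla F$ is projective on this ball. After arranging $b_0=b_0'=0$, we have $\nabla F(x)=Ax/(1+\ip cx)$ with $A$ invertible. The Jacobian of a gradient is symmetric, so $A$ is symmetric, and so is $(Ax)c^T$ for all small $x$. Since $d\ge2$, this forces $c=0$. Hence $\nabla F$ is affine near every point, so it is affine and $r=0$. This contradicts $r=d$.
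\end{proof}

Combining the two theorems gives the exact scope of the characterization in~\cite{NN}.

\begin{corollary}
The symmetrized centroid is always unique and at the intersection of the dual geodesic with the mixed-type bisector if and only if $F$ is equivalent to $\frac12|x|^2$, or to $\frac12|x_0|^2-\gamma\log x_1$ with a single scalar variable $x_1$.
\end{corollary}

Staying on a flat geodesic can lose a factor $\Omega(\sqrt d)$, even for the COSH distance. Take $F=-\sum_i\log x_i$ and the equally weighted points $p$ and $1/p$, where $h_i=\frac12(p_i+1/p_i)$ equals $d^2$ for $i=1$ and $d$ for $i>1$. Then $2\AVG_F(\P;q)=\sum_i(h_i(q_i+1/q_i)-2)$, whose minimum is at most $4d^2$. On the segment we have $q_i=\lambda h_i+(1-\lambda)/h_i$. If $\lambda\ge d^{-3/2}$, the first term is at least $d^{5/2}-2$. Otherwise each of the other $d-1$ terms is at least $\frac12d^{3/2}-2$. Inversion carries this bound to the dual geodesic.

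\subsection{The Fisher--Rao geodesic and the proxy centers}

It is natural to replace the flat geodesic by the Riemannian one. Apart from rank one, this repairs the statement for Jordan generators only.

\begin{theorem}\label{thm:smooth}
For a generator $F$ that is smooth on $\X$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is a Jordan generator.
\item[(ii)] Every data set has a symmetrized centroid on $M_F(c_R,c_L)$.
\item[(iii)] For every data set, the Gauss--Bregman center exists and is a symmetrized centroid.
\item[(iv)] The two information radii agree for every equally weighted pair of points.
\item[(v)] Every data set has a symmetrized centroid at the midpoint of a shortest Riemannian path from $c_R$ to $c_L$.
\end{enumerate}
If $r\ne1$, they are also equivalent to:
\begin{enumerate}
\item[(vi)] Every data set has a symmetrized centroid on a shortest Riemannian path from $c_R$ to $c_L$.
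\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:jordan}, (i) implies the other statements. Conversely, let $F$ be reduced. By Lemma~\ref{lem:pde} it suffices to prove $T=0$. Fix a point and normalize $F$ there. We first show that enough data sets have this point as their centroid.

\medskip\noindent{\it Claim. For all $u$ in a nonempty open set and all small $t>0$, the point $z_t=(tu,-tu)$ belongs to $\C$ and $\pi(z_t)=\{0\}$.}

The closed convex cone generated by $\C$ has interior points, and it contains the tangent space $\{(v,v)\}$ of the graph. Its interior is invariant under translation by that space, so it meets the complement $\{(u,-u)\}$ in a nonempty open set. For such $u$, there is $t_0>0$ with $z_t\in\C$ for $0\le t\le t_0$. We have
$$E_{z_t}(x)-E_{z_t}(0)=\sigma(x)-t\rho(x),\qquad\sigma(x)=\ip x{x'},\quad\rho(x)=\ip u{x'-x}.$$
In a small ball around $0$, $\rho=O(|x|^2)=O(\sigma)$. Outside this ball, $\sigma$ has a positive lower bound because it increases along rays, and $\sigma-t_0\rho$ is bounded below. So $\rho$ is at most a constant times $\sigma$ on all of $\X$, and the claim follows.

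Below, $u$ ranges over this open set, and $a=tu$, $b=\nabla F^*(-tu)$. Polynomial identities in $u$ then extend to all $u$.

\medskip\noindent{\it Case (ii).} Here $F(tu)=F^*(-tu)$, so $T=0$ by (\ref{eq:defect}).

\medskip\noindent{\it Case (iii).} The iteration started at $(a,b)$ converges to $0$. From its second term on, it is the iteration attached to the data set $\{a,b\}$. So $0$ is also a centroid of that set, and Lemma~\ref{lem:basic}(d) gives $a'+b'=-(a+b)$. As $b'=-a$, we get $\nabla F(tu)+\nabla F^*(-tu)=0$. Again $T=0$ by (\ref{eq:defect}).

\medskip\noindent{\it Case (iv).} Differentiate the equality of the radii of $\{p,2x\}$ with respect to $p$ at $p=0$. This gives $\nabla F(x)=\nabla F^*(\frac12\nabla F(2x))$. By (\ref{eq:taylor}),
$$0=\tfrac12\nabla F(2x)-\nabla F(\nabla F(x))=\tfrac23T(x,x,x)+O(|x|^4).$$

\medskip\noindent{\it Cases (v) and (vi).} As functions of $t$, the curves $a$ and $b$ have covariant accelerations $K(\dot a,\dot a)$ and $-K(\dot b,\dot b)$. Let $\xi(t)$ and $-\eta(t)$ be their expressions in Riemannian normal coordinates at $0$. In these coordinates, let $K_x$ and $\Gamma_x$ be the tensor $K$ and the Christoffel symbols at the point $x$. Split $K_x-\Gamma_x=L_x^++L_x^-$ into its even and odd parts in $x$, with the parts of $\Gamma$ exchanged:
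$$L^+=K^{\rm even}-\Gamma^{\rm odd},\qquad L^-=K^{\rm odd}-\Gamma^{\rm even}.$$
Then
$$\ddot\xi=(L^+_\xi+L^-_\xi)(\dot\xi,\dot\xi),\qquad\ddot\eta=(L^+_\eta-L^-_\eta)(\dot\eta,\dot\eta).$$
With $k=K(u,u)$, both curves equal $tu+\frac12t^2k+O(t^3)$. We have $L_x^-=T(x,\cdot,\cdot)-\Gamma^{(2)}_x+O(|x|^3)$, where $\Gamma^{(2)}$ is the quadratic part of $\Gamma$. Moreover $\Gamma_u^{(2)}(u,u)=0$, because rays are geodesics. So along either curve the $L^-$ term equals $tT(u,u,u)+\frac52t^2T(u,u,k)+O(t^3)$. The difference $\delta=\xi-\eta$ thus satisfies
$$\ddot\delta=2tT(u,u,u)+5t^2T(u,u,k)+2K(u,\dot\delta)+O(t^3),$$
which integrates to
$$\delta=\frac{t^3}3T(u,u,u)+\frac{t^4}{12}\big(5T(u,u,k)+2K(u,T(u,u,u))\big)+O(t^5).$$

Under (v), $\delta=0$ for small $t$, so $T=0$.

Under (vi), $d\geq2$ and $\xi\wedge\delta=0$ for small $t$. The coefficient of $t^4$ gives $u\wedge T(u,u,u)=0$. So the quartic form of $T$ is constant on the unit sphere, and $T(u,u,u)=\lambda|u|^2u$ for some $\lambda$. Polarizing, $T(u,u,k)=\frac\lambda3(|u|^2k+2\ip uku)$. The coefficient of $t^5$ is then
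$$\Big(\frac{5/3+2}{12}-\frac16\Big)\lambda|u|^2\,u\wedge k=\frac5{36}\lambda|u|^2\,u\wedge k.$$
If $\lambda\ne0$, then $u\wedge K(u,u)=0$ for all $u$. The cubic form of $K$ is then constant on the sphere, and it is odd, so it vanishes. Hence $K=0$ on the open subset of $\X$ where $T\ne0$. Since $T$ is the covariant derivative of $K$, that subset is empty.
\end{proof}

\section{Application to multivariate normal distributions}\label{sec:normal}

For a Jordan generator, $\X$ and $\X'$ are affinely isomorphic. For histograms with at least three bins, and for normals with free mean and covariance, the natural parameter space contains a line while the expectation parameter space does not. These generators are therefore reduced, of rank at least two, and not Jordan. So every property listed in Section~\ref{sec:sym} fails for them. Histograms are treated in~\cite{N13}, and we now treat normals. In this section $d$ is the dimension of the sample space.

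\subsection{Exact characterization}

The idea is that normals form a hyperplane section of a symmetric cone, so that one multiplier suffices. We use the embeddings of Calvo and Oller~\cite{CO}; see also~\cite{N23}. For $N=\N(\mu,\Sigma)$ and $\beta>0$, let
$$\iota_\beta(N)=\begin{pmatrix}\Sigma+\beta\mu\mu^T&\beta\mu\\ \beta\mu^T&\beta\end{pmatrix},\qquad
\iota_\beta(N)^{-1}=\begin{pmatrix}\Sigma^{-1}&-\Sigma^{-1}\mu\\-\mu^T\Sigma^{-1}&\beta^{-1}+\mu^T\Sigma^{-1}\mu\end{pmatrix}.$$
Every positive definite matrix of order $d+1$ is $\iota_\beta(N)$ for a unique pair $(\beta,N)$. We call $\beta$ its {\it corner}. The sided centroids $N_A=\N(\mu_A,\Sigma_A)$ and $N_H=\N(\mu_H,\Sigma_H)$ of weighted normals $N_i=\N(\mu_i,\Sigma_i)$ are given by
$$\iota_1(N_A)=\sum_iw_i\iota_1(N_i),\qquad\Sigma_H^{-1}=\sum_iw_i\Sigma_i^{-1},\qquad\Sigma_H^{-1}\mu_H=\sum_iw_i\Sigma_i^{-1}\mu_i.$$
Put $\Delta^2=(\mu_H-\mu_A)^T\Sigma_A^{-1}(\mu_H-\mu_A)$. For matrices, the point $A\#B$ of Lemma~\ref{lem:jordan} is the geometric mean $A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. It is monotone in $B$, and $A\#B\preceq\frac12(A+B)$.

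\begin{theorem}\label{thm:normal}
Let $Q(\beta)=\iota_1(N_A)\,\#\,\iota_\beta(N_H)$, and let $h(\beta)$ be its corner. The function $h$ is nondecreasing, and the equation $h(\beta)=1$ has exactly one solution $\beta_*$, which lies in $[1,1+\Delta^2]$. The Jeffreys centroid $N_*$ is unique, and $\iota_1(N_*)=Q(\beta_*)$.
\end{theorem}

\begin{proof}
Write $A=\iota_1(N_A)$ and $B_\beta=\iota_\beta(N_H)=\mathrm{diag}(\Sigma_H,0)+\beta vv^T$, where $v=(\mu_H,1)$. Since $B_\beta$ increases with $\beta$, the continuous function $h$ is nondecreasing. From $Q(1)\preceq\frac12(A+B_1)$ we get $h(1)\le1$. Next, $v^TA^{-1}v=1+\Delta^2$, so $(vv^T)A^{-1}(vv^T)\preceq B_{1+\Delta^2}$. Conjugating by $A^{-1/2}$ and taking square roots gives $vv^T\preceq Q(1+\Delta^2)$. Hence $h(1+\Delta^2)\ge1$, and the interval contains a solution.

For $Q=\iota_1(N)$ and $Q_i=\iota_1(N_i)$, the formula for the divergence between normals gives
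$$\KL(N_i\|N)+\KL(N\|N_i)=\tfrac12\tr(Q_iQ^{-1}+Q_i^{-1}Q)-(d+1).$$
The matrices $\sum_iw_iQ_i^{-1}$ and $B_\beta^{-1}$ differ only in their corners. So, for every $\beta$, the centroids are the minimizers of $\tr(AQ^{-1}+B_\beta^{-1}Q)$ among positive definite $Q$ with corner $1$. By Lemma~\ref{lem:jordan}(b), the unique minimizer over the whole cone is $Q(\beta)$. If $h(\beta)=1$, this matrix is feasible, so it gives the unique centroid. Finally, $B_\beta=Q(\beta)A^{-1}Q(\beta)$ shows that the centroid determines $\beta$.
\end{proof}

\subsection{A dichotomic algorithm with a guarantee}

Start from $[\beta_m,\beta_M]=[1,1+\Delta^2]$, and repeat the following while $\log(\beta_M/\beta_m)>2\epsilon$.

\begin{description}
\item[Geometric mean.] Compute $Q(\beta)$ for $\beta=\sqrt{\beta_m\beta_M}$.
\item[Corner test.] If $h(\beta)<1$, set $\beta_m=\beta$. Otherwise set $\beta_M=\beta$.
\end{description}

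Return the normal $N=\N(\mu,\Sigma)$ for which $Q(\beta_M)=\iota_{h(\beta_M)}(N)$.

\begin{theorem}
The algorithm stops after $\lceil\log_2\max\{1,\log(1+\Delta^2)/(2\epsilon)\}\rceil$ rounds. With $N_*=\N(\mu_*,\Sigma_*)$, its output satisfies
$$\Sigma_*\preceq\Sigma\preceq e^\epsilon\Sigma_*,\qquad(\mu-\mu_*)^T\Sigma_*^{-1}(\mu-\mu_*)\le(e^\epsilon-1)^2.$$
\end{theorem}

\begin{proof}
Each round halves $\log(\beta_M/\beta_m)$ and keeps $\beta_*$ in the interval. At the end $B_{\beta_*}\preceq B_{\beta_M}\preceq e^{2\epsilon}B_{\beta_*}$, so $Q(\beta_*)\preceq Q(\beta_M)\preceq e^\epsilon Q(\beta_*)$. An affine change of the sample space acts on all the $\iota_\beta$ by one congruence. So we may assume $N_*=\N(0,I)$, that is, $Q(\beta_*)=I$. The upper left block of $Q(\beta_M)^{-1}$ is $\Sigma^{-1}$, which gives the first bound. The second follows from $h(\beta_M)\ge1$ and $|h(\beta_M)\mu|\le\|Q(\beta_M)-I\|\le e^\epsilon-1$.
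\end{proof}

The scalar equation cannot be solved by radicals, as we prove in Appendix~\ref{app:galois}.

\begin{theorem}\label{thm:galois}
For bivariate normals, there is no nonempty open set of pairs $(N_A,N_H)$ on which the parameters of $N_*$ are expressible by radicals in those of $N_A$ and $N_H$.
\end{theorem}

Appending independent standard normal coordinates to all the data embeds the bivariate problem in every higher dimension.

\appendix

\section{From parallel third derivatives to Jordan generators}\label{app:jordan}

Hildebrand~\cite[Theorem 5.8]{Hil} proved the local, logarithmically homogeneous case of Lemma~\ref{lem:pde}. Without homogeneity, the algebra may have no unit, and this accounts for the quadratic term.

\begin{proof}[Proof of Lemma~\ref{lem:pde}]
Fix $q\in U$ and put $u\circ v=-K(u,v)$ at $q$. Since $T=0$ on $U$, Lemma~3.3 of~\cite{Hil} says that this is a Jordan product, and that each multiplication operator $L(x)$ is self-adjoint for $g$.

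Let $V_0=\{x:L(x)=0\}$ and $J=V_0^\perp$. By self-adjointness, all products lie in $J$. Every Jordan algebra satisfies $L(x^3)=3L(x^2)L(x)-2L(x)^3$. So $x^2=0$ implies $L(x)^3=0$, and hence $x\in V_0$. It follows that $J$ has no nonzero nilpotent element. Thus $J$ is semisimple, and by Albert's theorem it has a unit unless it is zero~\cite[Chapter IV]{Sch}. So $J$ is a Euclidean Jordan algebra. It is an orthogonal sum of simple ideals $J_j$ with units $e_j$, and on each of them $g(x,y)=\gamma_j\tr(x\circ y)$ with $\gamma_j>0$~\cite[Section III.4]{FK}.

For $x=x_0+\sum_jx_j$ with $x_0\in V_0$ and $x_j\in J_j$, define the Jordan generator
$$G(q+x)=F(q)+\ip{q'}x+\tfrac12g(x_0,x_0)+\sum_j\gamma_j\big(\tr x_j-\log\det(e_j+x_j)\big).$$
Its quadratic and cubic terms are $\frac12g(x,x)$ and $-\frac13g(x\circ x,x)$. So $F$ and $G$ have the same derivatives at $q$ up to order three. By Lemma~\ref{lem:jordan}(a) and (\ref{eq:defect}), $G$ also satisfies $T=0$. This equation expresses the fourth derivative as a smooth function of the second and third. Along any smooth path in $U$ starting at $q$, the derivatives of $F$ and $G$ up to order three therefore solve the same ordinary differential equation. So $F=G$ as long as the path stays in the domain of $G$. It cannot leave that domain, since $G$ would blow up while $F$ stays finite. Hence $F=G$ on $U$.

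If $U=\X$, the two domains are equal because $\nabla F$ blows up at the boundary of $\X$.
\end{proof}

\section{Unsolvability by radicals for bivariate normals}\label{app:galois}

\begin{proof}[Proof of Theorem~\ref{thm:galois}]
Suppose that such a formula exists, and work near a generic point where it is holomorphic. After a fixed affine change of the plane, we can restrict it to $N_A=\N(0,I)$, $\Sigma_H^{-1}=\mathrm{diag}(\ell_1,\ell_2)$ and $\mu_H=(m_1,m_2)$, with $(\ell,m)$ in an open subset of $\R^4$.

Put $s=1/\beta$ and $X=Q(\beta)^{-1}$, so that $X^2=\iota_\beta(N_H)^{-1}$. The elementary symmetric functions of the eigenvalues of $X^2$ are $\alpha_j+\kappa_js$, where
\begin{align*}
\alpha&=\big(\ell_1(1+m_1^2)+\ell_2(1+m_2^2),\ \ell_1\ell_2(1+m_1^2+m_2^2),\ 0\big),\\
\kappa&=(1,\ \ell_1+\ell_2,\ \ell_1\ell_2).
\end{align*}
Let $x,y,w$ be those of $X$. Then
\begin{equation}\label{eq:sys1}
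x^2-2y=\alpha_1+\kappa_1s,\qquad y^2-2xw=\alpha_2+\kappa_2s,\qquad w^2=\alpha_3+\kappa_3s.
\end{equation}
Only the corner of $X^2$ depends on $s$, so $2\,dx/ds$ is the corner of $X^{-1}$, namely $h(\beta)$. Differentiating (\ref{eq:sys1}) and setting $dx/ds=\frac12$ gives, at the centroid,
\begin{equation}\label{eq:sys2}
xy-w=\kappa_1y+\kappa_2+\kappa_3x/w.
\end{equation}

Now let $(\alpha,\kappa)$ range over all of $\mathbb C^6$. The solutions of (\ref{eq:sys1}) and (\ref{eq:sys2}) with $w\ne0$ form an irreducible variety $V$ of dimension six, since $(x,y,w,s,\kappa_1,\kappa_3)$ are free coordinates on it. The system is invariant under the substitutions
\begin{align*}
(s,\alpha)&\mapsto(s-s_0,\ \alpha+s_0\kappa),\\
(x,y,w,s,\alpha_j,\kappa_j)&\mapsto(\tau x,\ \tau^2y,\ \tau^3w,\ \tau s,\ \tau^{2j}\alpha_j,\ \tau^{2j-1}\kappa_j).
\end{align*}
These bring generic parameters rationally to the form $\alpha_3=0$, $\kappa_1=1$. From there $(\ell,m)$ is recovered by square roots. Also, $x,y,w,s$ are rational functions of $(\ell,m)$ and of the centroid. Our formula thus gives a local section of $V\to\mathbb C^6$ by radicals. Since $V$ is irreducible, the monodromy group of $V\to\mathbb C^6$ must be solvable.

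Consider the line $\alpha=(0,\frac14,0)$, $\kappa=(0,0,c)$ with $c\ne0$. There the system becomes triangular:
$$y=\frac{x^2}2,\qquad w=\frac{x^4-1}{8x},\qquad s=\frac{w^2}c,\qquad c=\frac{(x^4-1)(3x^4+1)}{64x^3}.$$
The rational function $c(x)$ has degree $8$, with poles of orders $5$ and $3$. Its monodromy group $\mathcal M\subset S_8$ is transitive and contains an element of cycle type $(5,3)$. So it contains a $5$-cycle and a $3$-cycle. An imprimitive transitive group of degree $8$ has order prime to $5$, so $\mathcal M$ is primitive. By Jordan's theorem on $3$-cycles, $\mathcal M$ contains $A_8$.

Away from finitely many values of $c$, these eight solutions are nondegenerate, so they persist for nearby parameters in $\mathbb C^6$. Take finitely many loops on the line that generate $\mathcal M$. Move them slightly, with their base point, off the proper algebraic subset over which $V\to\mathbb C^6$ is not a covering. The new loops preserve the eight corresponding sheets and permute them as before. So $\mathcal M$ is a quotient of a subgroup of a solvable group, which contradicts $A_8\subset\mathcal M$.
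\end{proof}

\end{document}
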